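\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage[colorlinks=true]{hyperref}
\usepackage{mathpazo}
\usepackage[margin=1in]{geometry}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\Id{\mathbb{I}}
\def\la{\langle}
\def\ra{\rangle}
\def\ve{\varepsilon}
\def\lm{\lambda}
\def\al{\alpha}
\def\OU{\overline{U}}
\def\OV{\overline{V}}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\KL}{KL}
\newcommand{\eqdef}{\stackrel{\text{\rm\tiny def}}{=}}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}

\begin{document}

\title{\bf Solution uniqueness for all low-rank matrices: the exact Gaussian threshold of nuclear norm minimization at sublinear rank}
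\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small \noindent {\bf Abstract.} In this paper, we determine how many Gaussian measurements make \emph{every} real $n_1\times n_2$ matrix of rank at most $r$ the unique solution of its nuclear norm minimization problem, when $n_1/n_2\to\lm\in(0,1]$ and $r=o(n_2)$. There is a sharp threshold at $\al_*(\lm)\,rn_2$ measurements, with an explicit constant. For square matrices $\al_*(1)\approx14.028$, whereas the known sufficient constant is $16$. Above the threshold, with high probability all these matrices are sharp solutions, and we find the exact exponent of the failure probability. Below it, with high probability one of them is not even optimal. In the same regime, we compute the limits of the null space constant and of the smallest singular value of the measurement operator restricted to rank $r$.

}

\section{Introduction}

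Many problems in signal processing and statistics ask for a low-rank matrix $X_0\in\R^{n_1\times n_2}$ given the observation $\Phi X_0$, where $\Phi:\R^{n_1\times n_2}\to\R^m$ is a linear operator and $m$ is much smaller than $n_1n_2$. The standard convex approach \cite{RFP10} is to solve the \emph{nuclear norm minimization problem}
\begin{equation}\label{NNM}
\min_{X\in\R^{n_1\times n_2}}\quad\|X\|_*\quad\mbox{subject to}\quad\Phi X=\Phi X_0 .
\end{equation}
Recovery is exact when $X_0$ is the unique solution. This property has been characterized through the descent cone \cite{CRPW12} and, by Fadili, Nghia, and Phan \cite{FNP24}, through a dual certificate and an explicit radial cone. The latter paper relates uniqueness to strong and sharp minima, and tests its criterion on Gaussian operators as $m$ grows. The question behind such criteria is how many measurements exact recovery needs.

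For a Gaussian operator this question has two forms. If $X_0$ is fixed before $\Phi$ is drawn, the answer is known. There is a sharp transition, the \emph{weak threshold}, at about $6rn$ measurements for an $n\times n$ matrix of rank $r\ll n$ \cite{ALMT14,CRPW12,OH10}; see also \cite{DGM13}. If one operator has to recover \emph{all} matrices of rank at most $r$, one speaks of the \emph{strong threshold}. This is the relevant notion when a device is built once and the signal may depend on it.

The strong threshold has order $rn$ \cite{CP11}, but its value has remained unknown. Recht, Xu, and Hassibi \cite{RXH11} studied it through a null space condition. Oymak and Hassibi \cite{OH10} improved their bounds by Gordon's escape theorem \cite{G88}. Their result amounts to $16rn$ measurements when $r/n\to0$; see \cite{KKRT16} for robust versions. In the other direction, injectivity of a generic operator on matrices of rank at most $r$ takes only about $4rn$ measurements \cite{ENP12}. The obstacle is that uniform recovery requires $\Ker\Phi$ to miss a \emph{nonconvex} cone, and the converses of Gordon's theorem behind the weak threshold rely on convexity. Recent sharp results concern other questions, such as restricted isometry conditions \cite{Z26} and the order of sampling needed to complete a fixed matrix \cite{Y26}. To our knowledge, it was not known whether $16$ is the right constant, or whether a limiting constant exists.

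\medskip

\paragraph{Contributions} We determine the strong threshold for real Gaussian operators when $n_1/n_2\to\lm\in(0,1]$ and $1\le r=o(n_2)$. The rank may be fixed or may grow. Set
\begin{equation}\label{psi}
\psi_d(t)\eqdef\int_0^t\Big(\frac s2+\sqrt{d+\frac{s^2}4}\Big)ds
\qquad\mbox{and}\qquad
\tau(\al)\eqdef\sup_{t>0}\frac{\psi_\al(t)-\psi_\lm(t)-\psi_1(t)+t^2/2}{t},
\end{equation}
and let $\al_*=\al_*(\lm)$ be the unique solution of $\tau(\al)=1+\sqrt\lm$. Suppose that $m/(rn_2)\to\al$.
\begin{itemize}
\item Theorem~\ref{Main} shows that uniform solution uniqueness holds with high probability if $\al>\al_*$ and fails with high probability if $\al<\al_*$. Uniform optimality, strong minima, and sharp minima have the same threshold. For $\al>\al_*$ we also obtain the exact exponential rate of failure. For square matrices $\al_*\approx14.028$, so the constant $16$ is not sharp.

\item Theorem~\ref{NSC} shows that the null space constant of $\Phi$ converges to $(1+\sqrt\lm)/\tau(\al)$. This constant controls the recovery of approximately low-rank matrices and enters the convergence analysis of algorithms for \eqref{NNM}; see \cite{KKRT16,KMS26}.

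\item Theorem~\ref{RSV} shows that the minimum of $\|\Phi X\|/\sqrt{rn_2}$ over matrices of rank at most $r$ and unit Frobenius norm converges to $\tau(\al)$. It also gives the large deviations of the lower tail. The main work of the paper is to prove that matrices reaching this value exist.
\end{itemize}
We do not treat ranks proportional to the dimension, or operators designed to do better than Gaussian ones.

The sufficiency proof uses the exponential-moment form of Gordon's inequality, which Stojnic \cite{S13} used to improve strong thresholds for the $\ell_1$ norm. The necessity proof borrows two ideas from Subag's work on spherical spin glasses \cite{Su24,Su23a,Su23b}. The first is that a free energy restricted to weakly correlated states concentrates well enough for a union bound over their centers. The second is that the ground state of a pure model can be read off at the critical temperature. We combine them with planting \cite{AC08} and with a one-step variant of Eldan's reduction to measures of small covariance \cite{E20}. Related ground state results are in \cite{ABC13,BS25,DM24,HS23}. Those works maximize a scalar Gaussian polynomial. Our problem is of min--max type, and its factors may have a growing number of columns.

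\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_F$ and $\la\cdot,\cdot\ra$ for the Frobenius norm and inner product. Singular values $\sigma_i(\cdot)$ are in decreasing order, and
\[
\|W\|_{(r)}\eqdef\sum_{i\le r}\sigma_i(W),\qquad\|W\|_{>r}\eqdef\sum_{i>r}\sigma_i(W).
\]
The following standing assumptions are in force throughout the paper.
\begin{enumerate}[\rm (a)]
\item $n\eqdef n_2\to\infty$, $n_1\le n_2$, and $n_1/n\to\lm\in(0,1]$.
\item $1\le r=o(n)$ and $m/N\to\al\in(0,\infty)$, where $N\eqdef rn$.
\item The $m\times n_1n_2$ matrix of $\Phi$ has independent standard Gaussian entries.
\end{enumerate}
All estimates are meant for large $n$. We put $\lm_1=\lm$, $\lm_2=1$, and $\sigma_*=1+\sqrt\lm$. The letter $G$ denotes an $n_1\times n_2$ standard Gaussian matrix.

Let $\mathcal S_r$ be the set of matrices with rank at most $r$ and Frobenius norm one. Let $\mathcal F_r\subset\mathcal S_r$ consist of the \emph{flat} ones, which have $r$ singular values equal to $1/\sqrt r$. For a compact set $S$ of matrices, put $s(\Phi,S)\eqdef\min_{X\in S}\|\Phi X\|$.

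The matrix $X_0$ is a \emph{sharp solution} of \eqref{NNM} if there is $c>0$ with $\|X\|_*-\|X_0\|_*\ge c\|X-X_0\|_F$ for all feasible $X$. It is a \emph{strong solution} if this holds locally with $\|X-X_0\|_F^2$ on the right. Sharp solutions are strong, and strong solutions are unique. The \emph{null space constant} is
\[
\theta_r(\Phi)\eqdef\max_{W\in\Ker\Phi\setminus\{0\}}\frac{\|W\|_{(r)}}{\|W\|_{>r}}\in(0,\infty].
\]
Its role is well known \cite{OH10,RXH11}.

\begin{Lemma}[Null space condition]\label{NSP}
If $\theta_r(\Phi)<1$, every $X_0$ of rank at most $r$ is a sharp solution of \eqref{NNM}. If $\theta_r(\Phi)>1$, some $X_0$ of rank at most $r$ is not an optimal solution.
\end{Lemma}
\begin{proof}
Mirsky's inequality $\|X_0+W\|_*\ge\sum_i|\sigma_i(X_0)-\sigma_i(W)|$ gives
\begin{equation}\label{Mir}
\|X_0+W\|_*-\|X_0\|_*\ge\|W\|_{>r}-\|W\|_{(r)}-2\|X_0\|_{>r}.
\end{equation}
If $\theta=\theta_r(\Phi)<1$, $\rank X_0\le r$, and $W\in\Ker\Phi$, the right side is at least $\frac{1-\theta}{1+\theta}\|W\|_*$. If instead $W\in\Ker\Phi$ has $\|W\|_{(r)}>\|W\|_{>r}$, let $X_0$ consist of the first $r$ terms of its singular value decomposition. Then $X_0-W$ is feasible and has smaller nuclear norm.
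\end{proof}

Next we collect properties of the functions in \eqref{psi}. For $c>0$ and $t,d,d'\ge0$,
\begin{equation}\label{scale}
\psi_{cd}(\sqrt c\,t)=c\,\psi_d(t)\qquad\mbox{and}\qquad|\psi_d(t)-\psi_{d'}(t)|\le t\,|\sqrt d-\sqrt{d'}|.
\end{equation}
For $t,d>0$ we have
\begin{equation}\label{var}
\psi_d(t)=\min_{0<a<1}\Big\{\frac{t^2}{2a}-\frac d2\log(1-a)\Big\},\quad\mbox{attained only when}\quad t^2(1-a)=da^2 .
\end{equation}
Indeed, the minimum tends to $0$ with $t$. Its derivative is $p=t/a$, which solves $p(p-t)=d$ and hence equals $\psi_d'(t)$. Define
\begin{equation}\label{AI}
A(t)\eqdef\psi_{\lm_1}(t)+\psi_{\lm_2}(t)-\frac{t^2}2\qquad\mbox{and}\qquad
I(u)\eqdef\sup_{t\ge0}\{\psi_\al(t)-A(t)-ut\}\quad\mbox{for }u>0.
\end{equation}
Since $A'(t)=\sum_k\sqrt{\lm_k+t^2/4}$, the function $A$ is increasing and convex, and $x\mapsto A(\sqrt x)$ is concave. Moreover, $t<A'(t)\le t+\sigma_*$.

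\begin{Lemma}[The threshold constant]\label{Const}
The function $I$ is finite and continuous on $(0,\infty)$. We have $\tau(\al)\ge0$, and $I(u)>0$ if and only if $u<\tau(\al)$. There is a unique $\al_*>0$ with $\tau(\al_*)=\sigma_*$. It satisfies $\al_*<4\sigma_*^2$, and $\tau(\al)-\sigma_*$ has the sign of $\al-\al_*$.
\end{Lemma}
\begin{proof}
As $t\to\infty$, $\psi_\al(t)-A(t)=O(\log t)$. Hence $\tau\ge0$, and the convex function $I$ is finite and therefore continuous. The criterion for $I(u)>0$ follows from the definitions. As $t\downarrow0$, the quotient in \eqref{psi} equals $\sqrt\al-\sigma_*+t/4+O(t^2)$, so $\tau(\al)>\sqrt\al-\sigma_*$. By \eqref{scale}, $\tau$ is continuous, and $\tau(0)=0$ because $\psi_0\le A$. The quotient, extended continuously to $t=0$, is strictly increasing in $\al$ at each $t$. Its supremum is attained whenever it is positive. Thus $\tau$ is nondecreasing, and strictly increasing where it is positive. The remaining claims follow.
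\end{proof}

Finally, we state the classical results that we use.

\smallskip
\noindent\emph{Gaussian concentration} \cite{LT91}. An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $s$ with probability at most $e^{-s^2/2L^2}$. The same holds for the median and for the lower tail.

\smallskip
\noindent\emph{Slepian--Gordon inequalities} \cite{G88,LT91}. Let $S,T$ be compact subsets of Euclidean unit spheres. Let the matrix $\Gamma$, the vectors $g,h$, and the scalar $\xi$ be independent and standard Gaussian. With $\preceq_{\rm st}$ denoting stochastic order,
\begin{align}
\max_{x\in S}\max_{y\in T}\la y,\Gamma x\ra+\xi&\preceq_{\rm st}\max_{y\in T}\la g,y\ra+\max_{x\in S}\la h,x\ra,\label{Sl}\\
\min_{x\in S}\max_{y\in T}\la y,\Gamma x\ra+\xi&\succeq_{\rm st}\max_{y\in T}\la g,y\ra-\max_{x\in S}\la h,x\ra.\label{Go}
\end{align}
In particular $\E\max_{X\in\mathcal S_r}\|\Phi X\|\le\sqrt m+\sqrt r(\sqrt{n_1}+\sqrt{n_2})$. So for each $C>0$ there is a constant $K$ for which the event
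\begin{equation}\label{EK}
\mathcal E_K\eqdef\{\|\Phi X\|\le K\sqrt N\ \mbox{ for all }X\in\mathcal S_r\}\quad\mbox{has probability at least}\quad1-e^{-CN}.
\end{equation}

\noindent\emph{Marchenko--Pastur law} \cite{BaS10}. Let $Y=GG^T/n$. In probability, $\|Y\|\to\sigma_*^2$, and the spectral distribution of $Y$ converges to a law whose support has right endpoint $\sigma_*^2$. For $x>\sigma_*^2$, $\frac1n\Tr[Y(x\Id-Y)^{-1}]$ converges to the smaller root $w$ of $wx=(\lm_1+w)(\lm_2+w)$. Integrating $w\,d\log x$ gives
\begin{equation}\label{MP}
\frac1n\log\det(\Id-Y/x)\to\Lambda(x)\eqdef w-\sum_{k=1}^2\lm_k\log(1+w/\lm_k)
\end{equation}
in probability, uniformly over $x\ge\sigma_*^2+\ve$ for each $\ve>0$. The function $\Lambda$ is continuous and increasing on $[\sigma_*^2,\infty]$.

\smallskip
\noindent\emph{FKG inequality} \cite{KR80}. If a probability density satisfies $p(x\vee y)p(x\wedge y)\ge p(x)p(y)$, then coordinatewise nondecreasing functions are nonnegatively correlated under $p$.

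\smallskip
\noindent\emph{Horn's inequality} \cite[Theorem~3.3.14]{HJ91}. If $f$ is continuous and nondecreasing on $\R_+$ and $f(e^x)$ is convex in $x$, then $\sum_if(\sigma_i(YZ))\le\sum_if(\sigma_i(Y)\sigma_i(Z))$ for square matrices $Y,Z$.

\section{Upper bounds on the probability of failure}\label{sec:upper}

\subsection{General sets}

We begin with the exponential form of the comparison inequalities; compare \cite{S13}.

\begin{Lemma}[Exponential comparison]\label{Exp}
For every $t\ge0$ and every compact set $S$ of matrices of Frobenius norm one,
\begin{align}
\E\,e^{t\sqrt n\|G\|}&\le e^{n(A(t)+o(1)t)},\label{Exp1}\\
\E\,e^{-t\sqrt N\,s(\Phi,S)}&\le e^{-N(\psi_\al(t)-o(1)t)}\;\E\exp\Big(t\sqrt N\max_{X\in S}\la G,X\ra\Big),\label{Exp2}
\end{align}
where the terms $o(1)$ do not depend on $t$ or $S$.
\end{Lemma}
\begin{proof}
Let $\chi$ be the norm of a standard Gaussian vector in $\R^d$, $d\ge2$. Let $\E_s$ denote expectation under the density proportional to $x^{d-1}e^{sx-x^2/2}$ on $\R_+$. Integration by parts gives
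\[
\E_s\chi^2=d+s\,\E_s\chi\qquad\mbox{and}\qquad(d-1)\,\E_{-s}\chi^{-1}=\E_{-s}\chi+s.
\]
For $s\ge0$, Jensen's inequality then yields $\E_s\chi\le\psi_d'(s)$ and $\E_{-s}\chi\ge\psi'_{d-1}(s)-s$. Integrating in $s$, we get
\[
\log\E e^{t\chi}\le\psi_d(t)\qquad\mbox{and}\qquad\log\E e^{-t\chi}\le t^2/2-\psi_{d-1}(t).
\]
Take exponential moments in \eqref{Sl} and \eqref{Go}, and divide by $\E e^{\pm t\xi}=e^{t^2/2}$. This gives
\[
\E e^{t\|G\|}\le e^{\psi_{n_1}(t)+\psi_{n_2}(t)-t^2/2}\qquad\mbox{and}\qquad
\E e^{-ts(\Phi,S)}\le e^{-\psi_{m-1}(t)}\,\E e^{t\max_S\la G,X\ra}.
\]
It remains to rescale by \eqref{scale}.
\end{proof}

\subsection{Nuclear norm case}

To apply \eqref{Exp2} we need joint moments of $r$ singular values. Their mutual repulsion reduces this to the case $r=1$.

\begin{Lemma}[Decoupling of singular values]\label{Dec}
Let $f_1,\dots,f_{n_1}$ be nonnegative nondecreasing functions on $\R_+$, and let $G'$ be an $(n_1-r)\times(n_2-r)$ standard Gaussian matrix. Then
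\[
\E\prod_{i=1}^{n_1}f_i(\sigma_i(G))\le\prod_{i\le r}\E f_i(\|G\|)\cdot\E\prod_{i>r}f_i(\sigma_{i-r}(G')).
\]
\end{Lemma}
\begin{proof}
On the lattice $\{\sigma_1\ge\dots\ge\sigma_{n_1}\ge0\}$, the singular values of $G$ have density proportional to
\[
\prod_i\sigma_i^{n_2-n_1}e^{-\sigma_i^2/2}\prod_{i<j}(\sigma_i^2-\sigma_j^2).
\]
This density satisfies the FKG condition in every dimension, because $\log(x^2-y^2)$ has a nonnegative mixed derivative for $x>y\ge0$. Let $G_1$ be standard Gaussian of size $(n_1-1)\times(n_2-1)$. Given $\sigma_1(G)$, the law of the other singular values is that of the singular values of $G_1$, reweighted by the nonincreasing function $\prod_{j\ge2}(\sigma_1^2-\sigma_j^2)_+$. By the FKG inequality,
\[
\E\Big[\prod_{i\ge2}f_i(\sigma_i(G))\,\Big|\,\sigma_1(G)\Big]\le\E\prod_{i\ge2}f_i(\sigma_{i-1}(G_1)).
\]
Repeat this step $r$ times, and note that a submatrix of $G$ has norm at most $\|G\|$.
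\end{proof}

For a matrix $W$ of rank at most $r$, define
\[
\Psi(W)\eqdef\psi_\al(\|W\|_F)-\frac1r\sum_{i\le r}A\big(\sqrt r\,\sigma_i(W)\big)-\frac{\|\Phi W\|}{\sqrt N}.
\]

\begin{Proposition}[Matrices of rank at most $r$]\label{Prof}
Fix $\kappa,R>0$. The probability that some $W$ with $\rank W\le r$ and $\|W\|_F\le R$ satisfies $\Psi(W)\ge\kappa$ is at most $e^{-\kappa N+o(N)}$.
\end{Proposition}
\begin{proof}
By \eqref{EK} with $C=\kappa$, we may work on $\mathcal E_K$. Round each $s_i=\sqrt r\sigma_i(W)$ down to a multiple of $1/n$. This changes $\Psi(W)$ by $o(1)$, uniformly in $W$. It leaves at most $(Rn\sqrt r+1)^r=e^{o(N)}$ vectors $(s_i)$, and the zero vector gives $\Psi=0$.

Fix a nonzero vector $(s_i)$. The matrices with singular values $s_i/\sqrt r$ form a set $tS$, where $t^2=\frac1r\sum s_i^2$ and $S$ lies in the unit sphere. By von Neumann's trace inequality,
\[
t\sqrt N\max_{X\in S}\la G,X\ra=\sqrt n\sum_{i\le r}s_i\sigma_i(G).
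\]
Lemmas~\ref{Exp} and~\ref{Dec} now give $\E\exp(N\max_{W\in tS}\Psi(W))\le e^{o(N)}$. Markov's inequality and a union bound complete the proof.
\end{proof}

A matrix violating the null space condition may have full rank. The next result shows that its remaining singular values affect the bound only through the spectral edge $\sigma_*$.

\begin{Proposition}[The null space constant from above]\label{Up}
For each $\theta>0$,
\[
\PP(\theta_r(\Phi)\ge\theta)\le e^{-NI(\sigma_*/\theta)+o(N)}.
\]
\end{Proposition}
\begin{proof}
Let $S=\{W\,|\;\|W\|_F=1,\ \|W\|_{(r)}\ge\theta\|W\|_{>r}\}$. The event in question is $s(\Phi,S)=0$. Fix $u>\sigma_*/\theta$ and $t>0$. For $W\in S$, the trace inequality and the Cauchy--Schwarz inequality give
\[
\la G,W\ra\le\sum_i\sigma_i(G)\sigma_i(W)+u\sqrt n\big(\|W\|_{(r)}-\theta\|W\|_{>r}\big)\le F,
\]
where
\[
F^2=\sum_{i\le r}(\sigma_i(G)+u\sqrt n)^2+\sum_{i>r}(\sigma_i(G)-\theta u\sqrt n)_+^2 .
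\]
Put $H(s)=A(s)+us$ and $\kappa=t/H'(t)\in(0,1)$. Since $t\sqrt NF\le t^2N/(2\kappa)+\kappa F^2/2$, Lemma~\ref{Dec} yields
\begin{equation}\label{EF}
\E e^{t\sqrt NF}\le e^{t^2N/2\kappa}\Big(\E e^{\kappa(\|G\|+u\sqrt n)^2/2}\Big)^r\,\E e^{\kappa d^2/2},
\end{equation}
where $d$ is the Frobenius distance from $G'$ to the spectral ball of radius $\theta u\sqrt n$. This distance is $1$-Lipschitz, and its median is zero because $\theta u>\sigma_*$. So the last factor is at most $1/(1-\kappa)$.

For $x\ge0$ we have $e^{\kappa x^2/2}\le\sqrt{2n/(\pi\kappa)}\int_0^\infty e^{s\sqrt n\,x-ns^2/2\kappa}ds$. Hence, by \eqref{Exp1},
\[
\E e^{\kappa(\|G\|+u\sqrt n)^2/2}\le\sqrt{\frac{2n}{\pi\kappa}}\int_0^\infty e^{n(H(s)-s^2/2\kappa+o(1)s)}\,ds .
\]
The function $H(s)-s^2/(2\kappa)$ is concave in $s^2$ and stationary at $s=t$. It tends to $-\infty$ quadratically, since $\kappa<1$. The right side is therefore at most $e^{n(H(t)-t^2/2\kappa)+o(n)}$, and \eqref{EF} is at most $e^{NH(t)+o(N)}$. By \eqref{Exp2},
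\[
\PP(s(\Phi,S)=0)\le e^{-N(\psi_\al(t)-A(t)-ut)+o(N)}.
\]
Let $u\downarrow\sigma_*/\theta$ and optimize over $t$.
\end{proof}

\section{Existence of low-rank matrices with small measurements}\label{sec:lower}

In this section we show that the bound of Proposition~\ref{Prof} is attained by flat matrices. We introduce a random variable $L_\beta$ of mean one that reaches about $e^{\eta N}$ with probability about $e^{-\eta N}$. We then bound $\frac1N\log L_\beta$ by $\Psi(W)$ minus a nonnegative defect, for some low-rank matrix $W$. By Proposition~\ref{Prof}, an event of that probability leaves no room for the defect. This forces $W$ to be nearly a multiple of a flat matrix.

\subsection{A change of measure}

Let $\delta=\max\{(r/n)^{1/4},|n_1/n-\lm|\}$, so that $\delta\to0$. Let $\mu_0$ be the law of $\omega=(U,V)\in\R^{n_1\times r}\times\R^{n_2\times r}$ with independent centered Gaussian entries, of variance $1/n_1$ in $U$ and $1/n_2$ in $V$. By \eqref{Sl}, \eqref{Go}, and concentration, the set
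\[
\Omega\eqdef\{(U,V)\,|\;\|U^TU-\Id\|\le\delta,\ \|V^TV-\Id\|\le\delta\}
\]
satisfies $\mu_0(\Omega)\to1$. Let $\mu$ be $\mu_0$ conditioned on $\Omega$. For $\omega\in\Omega$ put
\[
X(\omega)\eqdef r^{-1/2}\,U(U^TU)^{-1/2}(V^TV)^{-1/2}V^T\in\mathcal F_r .
\]
Observe that
\begin{equation}\label{polar}
\sqrt r\,X(\omega)-UV^T\quad\mbox{has rank at most $r$ and spectral norm at most }3\delta.
\end{equation}
For $\beta\ge0$, define
\[
Z_\beta(\Phi)\eqdef\int e^{-\beta\|\Phi X(\omega)\|^2/2}\,d\mu(\omega)\qquad\mbox{and}\qquad L_\beta\eqdef(1+\beta)^{m/2}Z_\beta .
\]

\begin{Lemma}[Planting]\label{Plant}
Fix $u,\eta>0$. There are constants $\bar\beta,C>0$ such that, for each large $n$, one of the following holds.
\begin{enumerate}[\rm (i)]
\item $\PP(s(\Phi,\mathcal F_r)\le u\sqrt N)\ge e^{-\eta N}/4$.
\item There is $\beta\in(0,\bar\beta]$ with $\PP(\log L_\beta\ge\eta N-C)\ge e^{-\eta N-C}/(4N+4)$.
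\end{enumerate}
\end{Lemma}
\begin{proof}
Choose $K$ with $\PP(\mathcal E_K)\ge1/2$, and then $\bar\beta$ with $K/\sqrt{1+\bar\beta}\le u$. Draw $\omega$ from $\mu$ independently of $\Phi$, write $X=X(\omega)$, and set
\[
\Phi_\beta W\eqdef\Phi W-\big(1-(1+\beta)^{-1/2}\big)\la X,W\ra\,\Phi X .
\]
This operator agrees with $\Phi$ on $X^\perp$, and $\Phi_\beta X=\Phi X/\sqrt{1+\beta}$. Its law therefore has density $L_\beta$ with respect to the law of $\Phi$. Let $\ell(\beta)=\frac1N\log L_\beta(\Phi_\beta)$, so $\ell(0)=0$. On $\mathcal E_K$, both $\Phi_\beta X'$ and its derivative in $\beta$ have norm at most $2K\sqrt N$ for all $X'\in\mathcal F_r$. Thus, on $\mathcal E_K$, the function $\ell$ is Lipschitz on $[0,\bar\beta]$ with a constant independent of $n$.

Suppose that $\mathcal E_K\cap\{\ell(\bar\beta)\le\eta\}$ has probability at least $1/4$. On this event $s(\Phi_{\bar\beta},\mathcal F_r)\le u\sqrt N$ and $L_{\bar\beta}(\Phi_{\bar\beta})\le e^{\eta N}$. Changing the measure gives (i).

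Otherwise, with probability at least $1/4$, the event $\mathcal E_K$ occurs and $\ell$ crosses the level $\eta$. For a suitable $C$, one of the $N+1$ points $\beta=j\bar\beta/N$ then satisfies
\[
\PP(|N\ell(\beta)-\eta N|\le C)\ge1/(4N+4).
\]
This point is not $0$, and the same change of measure gives (ii).
\end{proof}

\subsection{Measures with small covariance}

Let $\mathcal N$ be a $\delta/2$-net of the set $\{(\OU,\OV)\,|\;\|\OU\|\le1,\ \|\OV\|\le1\}$ for the norm $\max\{\|\OU\|,\|\OV\|\}$. By the volume bound, we may take $|\mathcal N|\le(5/\delta)^{2N}$. To $c=(\OU,\OV)\in\mathcal N$ we attach
\[
M\eqdef\OU\,\OV^T/\sqrt r\qquad\mbox{and}\qquad q\eqdef\|M\|_F^2\le1.
\]
Let $a_i,b_i\in[0,1)$ be the eigenvalues of $\OU^T\OU/(1+3\delta)$ and $\OV^T\OV/(1+3\delta)$, both in decreasing order. Let $\mathcal P(c)$ be the set of probability measures $\pi$ on $\Omega$ with finite relative entropy $\KL(\pi|\mu)$ such that
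\begin{equation}\label{pure}
\|\E_\pi U-\OU\|\le\delta,\quad\|\E_\pi V-\OV\|\le\delta,\quad\E_\pi\la X-M,H\ra^2\le\delta\|H\|_F^2\ \mbox{ for all }H.
\end{equation}
This set does not depend on $\Phi$. Put
\[
D_c(\Phi)\eqdef\inf_{\pi\in\mathcal P(c)}\big(2\KL(\pi|\mu)+\beta\,\E_\pi\|\Phi X\|^2\big)^{1/2}.
\]

\begin{Lemma}[Reduction to one center]\label{One}
For every $\Phi$ and $\beta$ there is $c\in\mathcal N$ with $\log Z_\beta\le-D_c^2/2+8\delta N$.
\end{Lemma}
\begin{proof}
Let $\nu=Z_\beta^{-1}e^{-\beta\|\Phi X\|^2/2}\mu$. Choose $\omega_0=(U_0,V_0)$ to maximize $\int e^{-\delta n\|\omega-\omega_0\|_F^2/2}d\nu(\omega)$. Let $\pi$ be the probability measure proportional to $e^{-\delta n\|\omega-\omega_0\|_F^2/2}\nu$. The first- and second-order optimality conditions say that
\[
\E_\pi\omega=\omega_0\qquad\mbox{and}\qquad{\rm Cov}_\pi(\omega)\preceq(\delta n)^{-1}\Id .
\]
On $\Omega$ we have $\|\omega-\omega_0\|_F^2\le16r$, so $\KL(\pi|\nu)\le8\delta N$. Therefore
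\[
\log Z_\beta=-\KL(\pi|\mu)-\tfrac\beta2\E_\pi\|\Phi X\|^2+\KL(\pi|\nu)\le-\KL(\pi|\mu)-\tfrac\beta2\E_\pi\|\Phi X\|^2+8\delta N.
\]
Since $\|U_0\|,\|V_0\|\le1+\delta/2$, some $c\in\mathcal N$ satisfies the first two conditions in \eqref{pure}. It remains to check the third. By \eqref{polar}, up to an error of Frobenius norm $O(\delta)$, the matrix $X-M$ equals
\[
Y+U_0(V-V_0)^T/\sqrt r,\qquad\mbox{where}\quad Y=(U-U_0)V^T/\sqrt r.
\]
Let $\|H\|_F=1$. The inner product of the second term with $H$ has second moment at most $2/(r\delta n)\le2\delta^3$. For the first term, take two independent samples from $\pi$, marked by superscripts. Applying the covariance bound to each column of $U^1$ gives
\[
\E\la Y^1,Y^2\ra^2\le\frac4r\,\E\|(U^1-U_0)^T(U^2-U_0)\|_F^2\le\frac4r\cdot\frac r{\delta n}\,\E_\pi\|U-U_0\|_F^2\le8\delta^3 .
\]
The left side is the squared Hilbert--Schmidt norm of $\E_\pi[Y\otimes Y]$. Hence $\E_\pi\la Y,H\ra^2\le3\delta^{3/2}$, and $\E_\pi\la X-M,H\ra^2=O(\delta^{3/2})\le\delta$. Thus $\pi\in\mathcal P(c)$.
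\end{proof}

We now define the defect. Let $t_c=\lm^{1/4}$. For $0\le t\le t_c$ put $w(t)=t^2$. For $t>t_c$ let $w(t)$ be the positive root of $(\lm_1+w)(\lm_2+w)=\sigma_*^2t^2$. Because
\[
(\lm_1+t^2)(\lm_2+t^2)-\sigma_*^2t^2=(t^2-t_c^2)^2,
\]
the function $w$ is continuous and increasing, and $w(t)<t^2$ for $t>t_c$. Set
\[
\varphi(t)\eqdef\int_0^t\frac{w(s)}s\,ds\qquad\mbox{and}\qquad x(t)\eqdef\frac{(\lm_1+w(t))(\lm_2+w(t))}{t^2}\in[\sigma_*^2,\infty].
\]
Then $\varphi(e^x)$ is convex in $x$, and $\varphi(t)\le t^2/2$ with equality exactly for $t\le t_c$. We also have
\begin{equation}\label{phi}
2\varphi(t)=\sum_{k=1}^2\Big[w(t)-\lm_k\log\Big(1+\frac{w(t)}{\lm_k}\Big)\Big]-\Lambda(x(t)).
\end{equation}
For $t\le t_c$ this follows from the definition of $\Lambda$ in \eqref{MP}. For $t>t_c$, $x(t)$ is constant and both sides have derivative $2w(t)/t$. For $\gamma\ge0$ and $a,b\in[0,1]$, the \emph{defect} is
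\[
J_\gamma(a,b)\eqdef\frac{\gamma^2}2-A(\gamma\sqrt{ab})-\varphi\big(\gamma\sqrt{(1-a)(1-b)}\big)-\frac{\lm_1}2\log(1-a)-\frac{\lm_2}2\log(1-b).
\]

\begin{Lemma}[Zeros of the defect]\label{Def}
We have $J_\gamma\ge0$. If $J_\gamma(a,b)=0$, then $(a,b)=(a_\gamma,b_\gamma)$, where $a_0=b_0=0$ and
\[
a_\gamma=\frac{(\gamma^4-\lm)_+}{\gamma^2(\gamma^2+\lm_1)},\qquad b_\gamma=\frac{(\gamma^4-\lm)_+}{\gamma^2(\gamma^2+\lm_2)}\qquad\mbox{for }\gamma>0 .
\]
\end{Lemma}
\begin{proof}
We may assume $a,b<1$. Put $s=\gamma\sqrt{ab}$. The bound $\varphi(t)\le t^2/2$ gives
\[
J_\gamma(a,b)\ge\Big[\frac{\gamma^2b}2-\frac{\lm_1}2\log(1-a)-\psi_{\lm_1}(s)\Big]+\Big[\frac{\gamma^2a}2-\frac{\lm_2}2\log(1-b)-\psi_{\lm_2}(s)\Big].
\]
If $s>0$, both brackets are nonnegative by \eqref{var}. They vanish together only if
\[
\frac1a=1+\frac{\lm_1}{\gamma^2b}\qquad\mbox{and}\qquad\frac1b=1+\frac{\lm_2}{\gamma^2a}.
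\]
This system is linear in $(1/a,1/b)$. It has a positive solution only for $\gamma>t_c$, and then $(a,b)=(a_\gamma,b_\gamma)$. If $s=0$, the brackets are again nonnegative, and they vanish together only for $a=b=0$. In that case $J_\gamma=\gamma^2/2-\varphi(\gamma)$, which is zero only for $\gamma\le t_c$.
\end{proof}

Given $\beta\in(0,\bar\beta]$ and $c\in\mathcal N$, define $\gamma\in[0,\sqrt\al\,\bar\beta]$ by
\[
\gamma^2=\frac{\al\beta^2q}{(1+\beta)(1+\beta(1-q))}.
\]
For $q>0$, this choice makes $a=\beta q/(1+\beta)$ the minimizer in \eqref{var} for $d=\al$ and $t=\gamma\sqrt q$. Hence
\begin{equation}\label{gam}
\psi_\al(\gamma\sqrt q)=\frac{\gamma^2}2+\frac{\gamma^2}{2\beta}+\frac\al2\log\frac{1+\beta}{1+\beta(1-q)},
\end{equation}
which also holds for $q=0$. The next estimate is the core of the proof. Its exceptional probability is smaller than $e^{-CN}$ for every constant $C$.

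\begin{Proposition}[Upper bound on $L_\beta$]\label{TAP}
Fix $K,\bar\beta>0$ and let $\beta\in(0,\bar\beta]$. Outside an event of probability at most $\exp(-N/\delta^{1/4})$, the following holds. If $\mathcal E_K$ occurs and $L_\beta\ge1$, then some $c\in\mathcal N$ satisfies
\begin{equation}\label{TAPeq}
\frac{\log L_\beta}N\le\psi_\al(\gamma\sqrt q)-\frac{\gamma\|\Phi M\|}{\sqrt N}-\frac1r\sum_{i\le r}\Big[A(\gamma\sqrt{a_ib_i})+J_\gamma(a_i,b_i)\Big]+o(1).
\end{equation}
The term $o(1)$ is deterministic and uniform in $\beta$.
\end{Proposition}
\begin{proof}
Fix $c\in\mathcal N$ with $\mathcal P(c)\ne\emptyset$. Condition on $y=\Phi M$, and suppose that $\|y\|\le K\sqrt N\|M\|_F$, as is the case on $\mathcal E_K$. Define
\[
T\eqdef\frac{\gamma\|y\|}{\sqrt N}-\frac{\gamma^2}{2\beta}+\frac\al2\log(1+\beta(1-q))-B,
\]
where
\[
B\eqdef\frac1r\sum_{i\le r}\Big[\varphi\big(\gamma\sqrt{(1-a_i)(1-b_i)}\big)+\frac{\lm_1}2\log(1-a_i)+\frac{\lm_2}2\log(1-b_i)\Big].
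\]
In Steps 1--3 we bound the conditional median of $D_c$ from below in terms of $T$. All errors are uniform in $c$, $y$, $\beta$, and $\pi\in\mathcal P(c)$.

\smallskip
\emph{Step 1: separating the direction of $y$.} Let $\widetilde\Phi$ be an independent standard Gaussian operator. The conditional law of $\Phi$ is realized by
\[
\Phi X=y+\widetilde\Phi(X-M)+(y-\widetilde\Phi M)\frac{\la M,X-M\ra}{\|M\|_F^2},
\]
where the last term is omitted if $M=0$. With probability $1-o(1)$ we have $\|\widetilde\Phi M\|\le2\sqrt m\|M\|_F$. By \eqref{pure}, the last term then has $L^2(\pi)$ norm $O(\sqrt{\delta N})$. Consequently
\begin{equation}\label{DD}
D_c\ge\widetilde D-O(\sqrt{\delta N}),\quad\mbox{where}\quad\widetilde D^2\eqdef\inf_{\pi\in\mathcal P(c)}\big\{2\KL(\pi|\mu)+\beta\,\E_\pi\|y+\widetilde\Phi(X-M)\|^2\big\}.
\end{equation}
Write $y=\|y\|z$ with $\|z\|=1$. Let $G=-\widetilde\Phi^*z$, and let $\Phi'$ be $\widetilde\Phi$ followed by the projection onto $z^\perp$. These are independent and standard Gaussian, and
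\begin{align*}
\tfrac\beta2\|y+\widetilde\Phi(X-M)\|^2&=\tfrac\beta2\big(\|y\|-\la G,X-M\ra\big)^2+\tfrac\beta2\|\Phi'(X-M)\|^2\\
&\ge\gamma\sqrt N\big(\|y\|-\la G,X-M\ra\big)-\frac{\gamma^2N}{2\beta}+\tfrac\beta2\|\Phi'(X-M)\|^2 .
\end{align*}
Put $U'=U-\OU$ and $V'=V-\OV$. By \eqref{polar} and \eqref{pure}, the matrix $\E_\pi[X-M-U'V'^T/\sqrt r]$ has nuclear norm $O(\delta\sqrt r)$. Moreover, $\|X-M\|_F^2=1-q-2\la X-M,M\ra$, and the last term is $O(\sqrt\delta)$ in $L^1(\pi)$. Define
\[
R(\omega)\eqdef\frac{m-1}2\log\big(1+\beta\|X-M\|_F^2\big)-\frac\beta2\|\Phi'(X-M)\|^2 ,
\]
so that $\E_{\Phi'}e^{R(\omega)}=1$ for each $\omega\in\Omega$. When $\|G\|\le3\sqrt n$, these estimates give
\begin{equation}\label{S1}
-\frac{\widetilde D^2}2\le-N(T+B)+\sup_{\pi\in\mathcal P(c)}\Big\{\E_\pi\big[R+\gamma\sqrt n\la G,U'V'^T\ra\big]-\KL(\pi|\mu)\Big\}+o(N).
\end{equation}

\emph{Step 2: a Gaussian reference measure.} Let $P=(1+3\delta)\Id-\OU^T\OU$ and $Q=(1+3\delta)\Id-\OV^T\OV$. Both are positive definite. By \eqref{pure} and the definition of $\Omega$,
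\[
\E_\pi U'^TU'\preceq P\qquad\mbox{and}\qquad\E_\pi V'^TV'\preceq Q.
\]
Take a singular value decomposition $P^{1/2}Q^{1/2}=O_1{\rm Diag}(d_i)O_2^T$. Let $\xi_i$ and $\zeta_i$ be the columns of $U'P^{-1/2}O_1$ and $V'Q^{-1/2}O_2$. Then
\[
U'V'^T=\sum_{i\le r}d_i\,\xi_i\zeta_i^T,\qquad\E_\pi\|\xi_i\|^2\le1,\qquad\E_\pi\|\zeta_i\|^2\le1 .
\]
Fix $\ve\in(0,1)$. Put $t_i=\gamma d_i$, $p_{ki}=(1+\ve)(\lm_k+w(t_i))$, and $x_i=p_{1i}p_{2i}/t_i^2=(1+\ve)^2x(t_i)$. The numbers $t_i$ and $p_{ki}$ are bounded. With probability $1-o(1)$, we have $\|G\|^2\le(1+\ve)\sigma_*^2n$, and the error in \eqref{MP} is at most $\ve$ for all $x\ge(1+\ve)^2\sigma_*^2$. Assume this from now on.

Let $\varrho$ be the Gaussian law of $\omega$ under which the pairs $(\xi_i,\zeta_i)$ are independent with densities proportional to
\[
\exp\Big(-\frac n2\big(p_{1i}\|\xi_i\|^2+p_{2i}\|\zeta_i\|^2\big)+t_i\sqrt n\,\xi_i^TG\zeta_i\Big).
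\]
The precision matrix of the $i$th pair is positive definite. Its determinant is
\[
(np_{1i})^{n_1}(np_{2i})^{n_2}\det\big(\Id-GG^T/(nx_i)\big).
\]
Taking the Jacobian of the change of variables into account, we obtain
\begin{align*}
\log\frac{d\mu_0}{d\varrho}+\gamma\sqrt n\la G,U'V'^T\ra={}&\frac{n_1}2\log\det P+\frac{n_2}2\log\det Q-\frac{n_1\|U\|_F^2+n_2\|V\|_F^2}2\\
&+\frac n2\sum_{i\le r}\big(p_{1i}\|\xi_i\|^2+p_{2i}\|\zeta_i\|^2\big)\\
&-\frac12\sum_{i\le r}\Big[\sum_{k=1}^2n_k\log\frac{np_{ki}}{n_k}+\log\det\Big(\Id-\frac{GG^T}{nx_i}\Big)\Big].
\end{align*}
On $\Omega$ we have $\|U\|_F^2,\|V\|_F^2\ge(1-\delta)r$. Also $\Lambda(x_i)\ge\Lambda(x(t_i))$. By \eqref{phi}, the $\pi$-expectation of the right side is therefore at most
\[
\frac{n_1}2\log\det P+\frac{n_2}2\log\det Q+n\sum_{i\le r}\varphi(\gamma d_i)+O(\ve N).
\]
The eigenvalues of $P$ and $Q$ are $(1+3\delta)(1-a_i)$ and $(1+3\delta)(1-b_i)$, and both lists are increasing. So Horn's inequality gives
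\[
\sum_{i\le r}\varphi(\gamma d_i)\le\sum_{i\le r}\varphi\big(\gamma\sqrt{(1-a_i)(1-b_i)}\big)+O(\delta r).
\]
Replacing $n_1$ by $\lm n$ costs $O(N\delta\log(1/\delta))$, because $P\succeq3\delta\Id$. Replacing $\mu_0$ by $\mu$ costs $o(1)$. Hence
\begin{equation}\label{S2}
\E_\pi\Big[\log\frac{d\mu}{d\varrho}+\gamma\sqrt n\la G,U'V'^T\ra\Big]\le NB+O(\ve N)\qquad\mbox{for all }\pi\in\mathcal P(c).
\end{equation}

\emph{Step 3: the median.} We have $\KL(\pi|\mu)=\KL(\pi|\varrho)-\E_\pi\log(d\mu/d\varrho)$. By Jensen's inequality,
\[
\E_\pi R-\KL(\pi|\varrho)\le\log\int_\Omega e^R\,d\varrho .
\]
The measure $\varrho$ does not depend on $\Phi'$, so this integral has expectation at most one given $G$. It is at most $4$ with probability at least $3/4$. Together with \eqref{S1} and \eqref{S2}, this gives $\widetilde D^2/2\ge N(T-O(\ve))$ with probability at least $3/4-o(1)$. Since $\ve$ is arbitrary, \eqref{DD} shows that the conditional median of $D_c$ is at least
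\begin{equation}\label{med}
\sqrt{2N(T-o(1))_+}-o(\sqrt N).
\end{equation}

\emph{Step 4: all centers at once.} If a linear operator $\Delta$ satisfies $\Delta M=0$, then \eqref{pure}, applied to each row, gives
\[
\E_\pi\|\Delta X\|^2=\E_\pi\|\Delta(X-M)\|^2\le\delta\|\Delta\|_F^2 .
\]
Thus, given $y$, $D_c$ is a $(\bar\beta\delta)^{1/2}$-Lipschitz function of the restriction of $\Phi$ to $M^\perp$. It falls more than $\delta^{1/4}\sqrt N$ below its conditional median with probability at most $\exp(-N/(2\bar\beta\sqrt\delta))$. The sum of these probabilities over $\mathcal N$ is at most
\[
(5/\delta)^{2N}\exp\big(-N/(2\bar\beta\sqrt\delta)\big)\le\exp(-N/\delta^{1/4}).
\]
Outside this exceptional event and on $\mathcal E_K$, every $D_c$ has a lower bound of the form \eqref{med}.

Now take $c$ from Lemma~\ref{One}. If $L_\beta\ge1$, then $D_c^2=O(N)$, so the lower bound gives $D_c^2/2\ge NT-o(N)$. It follows that
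\[
\frac{\log L_\beta}N\le\frac\al2\log(1+\beta)-T+o(1).
\]
By \eqref{gam} and the definition of $J_\gamma$, this is \eqref{TAPeq}.
\end{proof}

\subsection{The smallest restricted singular value}

\begin{Theorem}[Smallest singular value on low-rank matrices]\label{RSV}
Under assumptions {\rm(a)--(c)}, let $S$ be $\mathcal S_r$ or $\mathcal F_r$. For every $u>0$,
\begin{equation}\label{LDP}
\frac1N\log\PP\big(s(\Phi,S)\le u\sqrt N\big)\to-I(u).
\end{equation}
Moreover, for every $\ve>0$ there is $c_0>0$ such that $|s(\Phi,S)/\sqrt N-\tau(\al)|\le\ve$ with probability at least $1-e^{-c_0N}$.
\end{Theorem}
\begin{proof}
Suppose that $X\in\mathcal S_r$ has $\|\Phi X\|\le u\sqrt N$. By concavity of $A(\sqrt{\cdot})$, we have $\Psi(tX)\ge\psi_\al(t)-A(t)-ut$ for every $t>0$. So Proposition~\ref{Prof} gives the upper bound in \eqref{LDP}.

For the lower bound it suffices to consider $\mathcal F_r$. Fix $\eta>I(u)$ and apply Lemma~\ref{Plant}. We claim that
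\begin{equation}\label{claim}
\PP\big(s(\Phi,\mathcal F_r)\le u\sqrt N\big)\ge e^{-\eta N-o(N)}.
\end{equation}
This is clear in case (i). In case (ii), the event $\mathcal L=\{\log L_\beta\ge\eta N-C\}$ has probability at least $e^{-\eta N-o(N)}$. We remove three events from it. The first is the complement of $\mathcal E_K$, with $K$ chosen so that its probability is at most $e^{-(\eta+1)N}$. The second is the exceptional event of Proposition~\ref{TAP}. The third is the event that
\[
\Psi(W)\ge\eta+\ve_n\quad\mbox{for some $W$ with }\rank W\le r\mbox{ and }\|W\|_F\le\sqrt\al\,\bar\beta .
\]
By Proposition~\ref{Prof}, we can let $\ve_n\downarrow0$ so slowly that this event has probability $o(\PP(\mathcal L))$. What remains of $\mathcal L$ has probability at least $\PP(\mathcal L)/2$.

Let $\Phi$ belong to this remaining event, and take $c$ as in \eqref{TAPeq}. By Horn's inequality,
\[
\frac1r\sum_{i\le r}A\big(\gamma\sqrt r\,\sigma_i(M)\big)\le\frac1r\sum_{i\le r}A(\gamma\sqrt{a_ib_i})+O(\delta).
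\]
Hence \eqref{TAPeq} implies
\[
\eta-o(1)\le\Psi(\gamma M)-\frac1r\sum_{i\le r}J_\gamma(a_i,b_i).
\]
Since $\Psi(\gamma M)<\eta+\ve_n$ and $J_\gamma\ge0$, we conclude that
\begin{equation}\label{small}
\frac1r\sum_{i\le r}J_\gamma(a_i,b_i)=o(1)\qquad\mbox{and}\qquad\Psi(\gamma M)\ge\eta-o(1).
\end{equation}

The function $J$ is continuous from the compact set $[0,\sqrt\al\,\bar\beta]\times[0,1]^2$ to $[0,\infty]$, and $(a_\gamma,b_\gamma)$ is continuous in $\gamma$. By Lemma~\ref{Def}, for each $\ve>0$ the function $J$ has a positive lower bound on the set where $|a-a_\gamma|+|b-b_\gamma|\ge\ve$. Thus \eqref{small} gives
\[
\frac1r\sum_{i\le r}\big(|a_i-a_\gamma|+|b_i-b_\gamma|\big)=o(1).
\]
Take polar decompositions $\OU=U_1S_1$ and $\OV=V_1S_2$, where $U_1,V_1$ have orthonormal columns. The last display shows that $\|S_1-\sqrt{a_\gamma}\,\Id\|_F$ and $\|S_2-\sqrt{b_\gamma}\,\Id\|_F$ are $o(\sqrt r)$. Put $X_1=U_1V_1^T/\sqrt r\in\mathcal F_r$ and $t=\gamma\sqrt{a_\gamma b_\gamma}$. Then $\gamma M-tX_1$ has rank at most $r$ and Frobenius norm $o(1)$. On $\mathcal E_K$ it follows that
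\[
\psi_\al(t)-A(t)-t\,\frac{\|\Phi X_1\|}{\sqrt N}=\Psi(tX_1)\ge\eta-o(1)>I(u).
\]
By the definition of $I$, this forces $\|\Phi X_1\|<u\sqrt N$. So \eqref{claim} holds, and letting $\eta\downarrow I(u)$ proves \eqref{LDP}.

Finally, if $0<u<\tau(\al)$, then $I(u)>0$, so $s(\Phi,S)\le u\sqrt N$ is exponentially unlikely. If $u>\tau(\al)$, this event has probability $e^{-o(N)}$. As $s(\cdot,S)$ is $1$-Lipschitz, concentration then shows that its median is at most $(u+o(1))\sqrt N$. A second use of concentration completes the proof.
\end{proof}

\section{Solution uniqueness for all low-rank matrices}\label{sec:main}

A flat matrix with small measurements yields a matrix in $\Ker\Phi$ once we cancel those measurements. The next lemma, an instance of Gordon's form of Dvoretzky's theorem, does so at an asymptotically optimal cost in nuclear norm.

\begin{Lemma}[Preimages with small nuclear norm]\label{Dv}
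For each $\ve\in(0,1)$ there are $\rho,c_0>0$ such that the following holds with probability at least $1-e^{-c_0n^2}$, where $k=\lceil\rho n\rceil$. For every $y\in\R^m$ there is a matrix $Y$ with
\[
\Phi Y=y\qquad\mbox{and}\qquad\max\{\|Y\|_*,\,k\|Y\|\}\le\frac{\|y\|}{(\sigma_*-\ve)\sqrt n}.
\]
\end{Lemma}
\begin{proof}
Consider the norm $f(H)=\|H\|_{(k)}/k=k^{-1/2}\max_{W\in\mathcal F_k}\la H,W\ra$. Its dual norm is $\max\{\|\cdot\|_*,k\|\cdot\|\}$. By the Marchenko--Pastur law, we can choose $\rho\in(0,\lm)$ with $\E f(G)\ge(\sigma_*-\ve/3)\sqrt n$. By \eqref{Go},
\[
\E\min_{\|z\|=1}f(\Phi^*z)\ge\E f(G)-\sqrt{m/k}\ge(\sigma_*-2\ve/3)\sqrt n,
\]
because $m=o(n^2)$. This minimum is a $k^{-1/2}$-Lipschitz function of $\Phi$. Hence it is at least $(\sigma_*-\ve)\sqrt n$ with probability at least $1-e^{-kn\ve^2/18}$. On that event, the linear functional $\Phi^*z\mapsto\la y,z\ra$ is well defined and has norm at most $\|y\|/((\sigma_*-\ve)\sqrt n)$ with respect to $f$. A Hahn--Banach extension of it is the required $Y$.
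\end{proof}

\begin{Theorem}[Limit of the null space constant]\label{NSC}
Under assumptions {\rm(a)--(c)}, for every $\theta>0$, both $\PP(\theta_r(\Phi)\ge\theta)$ and $\PP(\theta_r(\Phi)>\theta)$ equal $e^{-NI(\sigma_*/\theta)+o(N)}$. If $\theta\,\tau(\al)<\sigma_*$, there is $c_0>0$ with $\PP(\theta_r(\Phi)\le\theta)\le e^{-c_0N}$. In particular,
\[
\theta_r(\Phi)\to\frac{1+\sqrt\lm}{\tau(\al)}\in(0,\infty]\qquad\mbox{in probability.}
\]
\end{Theorem}
\begin{proof}
The upper bound is Proposition~\ref{Up}. Fix $0<u<\sigma_*/\theta$, and choose $\ve\in(0,1)$ with $\theta u<\sigma_*-\ve$. Suppose that the event of Lemma~\ref{Dv} occurs and that some $X\in\mathcal F_r$ has $\|\Phi X\|\le u\sqrt N$. Let $Y$ be the preimage of $\Phi X$ given by that lemma, and put $W=X-Y\in\Ker\Phi$. Since $\rank X=r$ and $r/k\to0$,
\[
\|W\|_{>r}\le\|Y\|_*\le\frac{u\sqrt r}{\sigma_*-\ve}\qquad\mbox{and}\qquad\|W\|_{(r)}\ge\sqrt r-r\|Y\|=(1-o(1))\sqrt r .
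\]
Thus $\theta_r(\Phi)>\theta$. We have shown that
\[
\PP(\theta_r(\Phi)>\theta)\ge\PP\big(s(\Phi,\mathcal F_r)\le u\sqrt N\big)-e^{-c_0n^2}.
\]
Recall that $N=o(n^2)$. Apply \eqref{LDP} and let $u\uparrow\sigma_*/\theta$ to get the matching lower bound. If $\theta\,\tau(\al)<\sigma_*$, choose $u>\tau(\al)$ and use the last part of Theorem~\ref{RSV}. The convergence in probability now follows from Lemma~\ref{Const}.
\end{proof}

We arrive at the main result.

\begin{Theorem}[Exact threshold for uniform solution uniqueness]\label{Main}
Let $\Phi:\R^{n_1\times n_2}\to\R^m$ have independent standard Gaussian entries. Suppose that $n_1\le n_2$, $n_2\to\infty$, $n_1/n_2\to\lm\in(0,1]$, $1\le r=o(n_2)$, and $m/(rn_2)\to\al\in(0,\infty)$. Let $\mathcal U$ be the event that every $X_0$ of rank at most $r$ is the unique solution of \eqref{NNM}.
\begin{enumerate}[\rm (i)]
\item If $\al>\al_*(\lm)$, then $I(1+\sqrt\lm)>0$ and
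\[
1-\PP(\mathcal U)=\exp\big(-(I(1+\sqrt\lm)+o(1))\,rn_2\big).
\]
\item If $\al<\al_*(\lm)$, then there is $c_0>0$ such that $\PP(\mathcal U)\le e^{-c_0rn_2}$ for all large $n_2$.
\end{enumerate}
Both statements remain true if ``the unique solution'' is replaced by ``an optimal solution'', ``a strong solution'', or ``a sharp solution''.
\end{Theorem}
\begin{proof}
By Lemma~\ref{NSP}, each of the four events contains $\{\theta_r(\Phi)<1\}$ and is contained in $\{\theta_r(\Phi)\le1\}$. Apply Theorem~\ref{NSC} with $\theta=1$, together with Lemma~\ref{Const}.
\end{proof}

\begin{Remark}[The radial cone criterion at the threshold]{\rm
By \cite{FNP24}, $X_0$ is the unique solution of \eqref{NNM} exactly when a dual certificate exists and $\Ker\Phi$ meets the associated radial cone only at the origin. Theorem~\ref{Main} identifies which of these two requirements sets the uniform threshold. For $\al<\al_*$, with high probability some $X_0$ has no dual certificate. For $\al>\al_*$, with high probability every $X_0$ of rank at most $r$ is sharp. It then has a nondegenerate certificate \cite[Theorem~4.6]{FNT23}, at which the radial cone is a subspace \cite{FNP24}. So unique solutions that are not sharp bring no leading-order saving in uniform Gaussian recovery.\hfill$\triangle$}
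\end{Remark}

\begin{Corollary}[Approximately low-rank matrices]
Suppose that {\rm(a)--(c)} hold and $\al>\al_*$, and fix $\ve>0$. With probability tending to one, for every $X_0\in\R^{n_1\times n_2}$ and every optimal solution $\widehat X$ of \eqref{NNM},
\[
\|\widehat X-X_0\|_*\le\Big(2\,\frac{\tau(\al)+\sigma_*}{\tau(\al)-\sigma_*}+\ve\Big)\|X_0\|_{>r}.
\]
\end{Corollary}
\begin{proof}
Let $W=\widehat X-X_0$ and $\theta=\theta_r(\Phi)$. By \eqref{Mir}, $(1-\theta)\|W\|_{>r}\le2\|X_0\|_{>r}$. Also $\|W\|_*\le(1+\theta)\|W\|_{>r}$. By Theorem~\ref{NSC}, $\theta\to\sigma_*/\tau(\al)<1$ in probability.
\end{proof}

\section{Numerical value of the threshold}\label{sec:num}

For square matrices, the threshold is determined by one elementary equation.

\begin{Proposition}[Square matrices]\label{Sq}
We have $\al_*(1)=2(1+k)^3/k^2$, where $k$ is the unique root in $(2,\infty)$ of
\begin{equation}\label{keq}
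\frac{(1+k)^3}{k^2}\log\frac{1+k}2=k-\frac1k+2\log k .
\end{equation}
\end{Proposition}
\begin{proof}
Here $\sigma_*=2$. Put $t=k-1/k$ with $k\ge1$. Then $A'(t)=k+1/k$ and $A(t)=\frac t2(k+1/k)+2\log k$. Let $f_\al(t)=\psi_\al(t)-A(t)-2t$ and $p=A'(t)+2=(1+k)^2/k$. The derivative $f_\al'(t)$ has the sign of $\al-g(k)$, where
\[
g(k)\eqdef p(p-t)=\frac{2(1+k)^3}{k^2}.
\]
The function $g$ decreases on $[1,2]$ and increases on $[2,\infty)$.

By Lemma~\ref{Const}, $\al_*<16$ and $\sup_{t>0}f_{\al_*}(t)/t=0$. The limits of this quotient at $0$ and $\infty$ are negative. So there is $t>0$ with $f_{\al_*}(t)=f'_{\al_*}(t)=0$, and $\al_*=g(k)$. If $k\le2$, then $f'_{\al_*}<0$ on $(0,t)$, which contradicts $f_{\al_*}(t)=0$. Hence $k>2$. By \eqref{var} with $a=t/p$,
\[
f_{g(k)}(t)=\frac{g(k)}2\log\frac{1+k}2-t-2\log k ,
\]
so $k$ solves \eqref{keq}. The derivative of this expression in $k$ is $\frac12g'(k)\log\frac{1+k}2$, which is positive for $k>2$. Thus the root is unique.
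\end{proof}

Solving \eqref{keq} gives $k\approx2.8285$ and $\al_*(1)\approx14.028$. The table compares the leading-order numbers of Gaussian measurements for $n\times n$ matrices of rank $r=o(n)$.

\begin{center}
\begin{tabular}{lc}
\hline
Property & $m/(rn)$\\
\hline
Nuclear norm recovery of one fixed matrix \cite{ALMT14,CRPW12,OH10} & $6$\\
Nuclear norm recovery of all matrices: exact threshold (Theorem~\ref{Main}) & $14.028\ldots$\\
Nuclear norm recovery of all matrices: earlier sufficient bound \cite{OH10} & $16$\\
\hline
\end{tabular}
\end{center}

\begin{Remark}[Two checks of the formula]{\rm
The proofs do not use the following observations. First, $\tau(\al)>0$ exactly when $\al>1+\lm$. This agrees with the dimension $r(n_1+n_2-r)$ of the set of matrices of rank $r$. Second, for $\lm=1$ and $\al\to\infty$, the difference $\sqrt\al-\tau(\al)$ tends to $\min_{t>0}(A(t)-t^2/4)/t\approx1.794$. This is the ground state energy of the pure spherical $4$-spin model \cite{ABC13}. That is the expected value, since for large $m$ the quartic polynomial $\|\Phi(uv^T)\|^2-m$ on pairs of unit vectors is approximately Gaussian; compare \cite{BS25}.\hfill$\triangle$}
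\end{Remark}

\end{document}
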